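# Stability properties of the limit sets of stochastic approximation algorithms with a cooperative irreducible average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let

$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1})$$

where $F$ is a $C^2$ cooperative irreducible dissipative vector field, bounded and Lipschitz near the path, the steps satisfy $\sum\gamma_n=\infty$ and $\sum e^{-c/\gamma_n}<\infty$ for all $c>0$, and the $U_n$ are bounded martingale differences which are non-degenerate in positive directions. Benaïm conjectured that, almost surely, the process either tends to infinity or has as its limit set an ordered arc (possibly a point) of equilibria that are not linearly unstable. We prove this with a stronger conclusion. Every limit point is Lyapunov stable on at least one side. If $\sum\gamma_n^2=\infty$, every neighbourhood of the limit set contains an attractor, and if in addition the equilibrium set has finitely many components, the limit set is an attractor. Both statements about attractors have counterexamples for every square summable sequence of steps. For real analytic $F$ and steps of order $n^{-a}$, $0<a\le 1$, we determine, under an attainability assumption, exactly which equilibria are limits with positive probability.

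AMS classification scheme numbers: 62L20, 37C65, 34F05

## 1. Introduction

This paper deals with the *stochastic approximation (SA) algorithm*

$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\qquad x_n\in\mathbb R^m. \tag{1}$$

We write $x\ge y$ if $x_i\ge y_i$ for all $i$, and $x\gg y$ if all these inequalities are strict. We put $\mathbf 1=(1,\dots,1)$. Three hypotheses are in force throughout. The first two are those of Benaïm (2000).

**Hypothesis 1.1.** *The vector field $F$ is $C^2$. Each matrix $DF(x)$ is irreducible and has non-negative off-diagonal entries. The flow $\Phi$ of $F$ is dissipative: some ball eventually absorbs every compact set.*

We denote the global attractor by $\Lambda$. For $t>0$ all entries of $D\Phi_t(x)$ are positive, so $\Phi$ is strongly monotone (Smith 1995).

**Hypothesis 1.2.**

*(a) For some $\delta>0$, $F$ is almost surely bounded and Lipschitz on the $\delta$-neighbourhood of $\{x_n:n\ge0\}$.*

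*(b) The steps $\gamma_n\ge 0$ are deterministic, $\sum\gamma_n=\infty$, and $\sum e^{-c/\gamma_n}<\infty$ for every $c>0$.*

*(c) The sequences $\{x_n\}$ and $\{U_n\}$ are adapted to a filtration $\{\mathcal F_n\}$, $E(U_{n+1}|\mathcal F_n)=0$, and $\|U_n\|\le\Gamma$ for a constant $\Gamma$.*

**Hypothesis 1.3.** *There is a neighbourhood $\mathcal N$ of $\Lambda$ such that, for every $v\gg0$, there is $b(v)>0$ with*

$$E(\langle v,U_{n+1}\rangle^2|\mathcal F_n)\ge b(v)\quad\text{on }\{x_n\in\mathcal N\},\text{ for all }n. \tag{2}$$

Hypothesis 1.3 is weaker than the non-degeneracy assumed in Benaïm (2000). For instance, it allows the noise to act on a single coordinate.

Benaïm (2000, theorem 2.1) showed that the limit set of (1) is an ordered arc of equilibria which are not linearly unstable, provided that the two largest Lyapunov exponents satisfy $\sup_\mu[(1+\alpha)\lambda_2(\mu)-\lambda_1(\mu)]<0$ for some $\alpha\in(\frac12,1]$, where $\mu$ ranges over the ergodic measures. His conjecture 2.3 is that this gap condition is superfluous. Benaïm and Faure (2012) removed it under an assumption on the rescaled increments. They verified that assumption for $\gamma_n=1/n$ and possibly unbounded noise whose conditional covariance is a continuous, uniformly positive definite function of $x_n$.

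These results leave open whether the limit set is stable, since an equilibrium with a zero eigenvalue may be repelling or semistable. Concentration on stable equilibria is known for invariant measures, both for constant steps (Benaïm and Hirsch 1999) and for diffusions with small noise (Jiang *et al* 2024). For sample paths with decreasing steps, degenerate equilibria have been studied in dimension one by Pemantle (1991), Tarrès (2000) and Karatapanis (2021). Raimond and Tarrès (2023) also treat drifts that point outward in all directions.

Our main result (theorem 2.1) proves the conjecture under hypotheses 1.1–1.3 and adds nonlinear stability properties to its conclusion. When the equilibrium set has finitely many components, $\sum\gamma_n^2=\infty$ turns out to be exactly the condition which guarantees that the limit set is an attractor (corollary 2.2 and proposition 2.3). Theorem 2.4 lists the possible limits for analytic fields and polynomial steps.

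Section 2 contains the statements and section 3 the proofs. Section 4 constructs the systems which show sharpness.

## 2. Statement of the main results

Let $\mathcal E=F^{-1}(0)$. For $p\in\mathcal E$, let $\lambda_1(p)$ be the largest real part of an eigenvalue of $DF(p)$, and put $\mathcal E_{lu}=\{p\in\mathcal E:\lambda_1(p)>0\}$. An *ordered arc* is either a compact $C^1$ arc in $\mathcal E$ with tangent vectors $\gg0$, or a single equilibrium, in which case it is called *degenerate*.

An equilibrium $p$ is *stable from above* if $\sup_{t\ge0}\|\Phi_t(x)-p\|\to0$ as $x\to p$ with $x\ge p$. Stability *from below* is defined with $x\le p$. An *attractor* is a non-empty compact invariant set which uniformly attracts one of its neighbourhoods. The set of limit points of $\{x_n\}$ is denoted by $L$.

### Convergence with probability one

**Theorem 2.1.** *Assume hypotheses 1.1–1.3. Almost surely, either $\|x_n\|\to\infty$, or $L$ is an ordered arc in $\mathcal E\setminus\mathcal E_{lu}$ (degenerate if $F$ is real analytic) with the following properties.*

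*(i) Every point of $L$ is stable from above or from below.*

*(ii) If $\sum\gamma_n^2=\infty$, every neighbourhood of $L$ contains an attractor.*

**Corollary 2.2.** *Assume in addition that $\sum\gamma_n^2=\infty$, and that $\mathcal E$ has finitely many connected components or $F$ is real analytic. Almost surely, either $\|x_n\|\to\infty$ or $L$ is an attractor. If $\mathcal E$ is finite or $F$ is real analytic, this attractor is an asymptotically stable equilibrium.*

Neither of the two additional assumptions can be dropped.

**Proposition 2.3.** *Let $m\ge1$. In each of the following situations there are a $C^\infty$ field, independent identically distributed noise and an initial point, satisfying hypotheses 1.1–1.3, for which $x_n$ converges with positive probability to an equilibrium that is not Lyapunov stable.*

*(a) The steps are any prescribed sequence satisfying hypothesis 1.2(b) and $\sum\gamma_n^2<\infty$. Here $F$ has only two equilibria, and the limit has a neighbourhood containing no attractor.*

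*(b) The steps are a suitable non-monotone sequence with $\sum\gamma_n^2=\infty$. Here $\mathcal E$ has infinitely many components.*

### Convergence with positive probability

Let $F$ be real analytic and $\lambda_1(p)=0$. We shall see that the equations

$$F(\varphi(s))=g(s)\mathbf 1,\qquad\langle\mathbf 1,\varphi(s)\rangle=s \tag{3}$$

define an analytic curve $\varphi$ through $p$ and a scalar function $g$, which vanishes at $\langle \mathbf 1,p\rangle$ to a finite order $k\ge2$. If $k$ is even, we call $p$ *semistable of order $k$*.

Following Benaïm (1999), a point is *attainable* if $P(\exists n\ge n_0:x_n\in N)>0$ for each of its neighbourhoods $N$ and each $n_0$.

**Theorem 2.4.** *Assume hypotheses 1.1–1.3. Let $F$ be real analytic, and let $n^a\gamma_n$ stay between two positive constants, where $0<a\le1$. Let $\mathcal E_a$ consist of the asymptotically stable equilibria together with the semistable equilibria whose order $k$ satisfies*

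$$a>\frac12+\frac1{2k}.$$

*(a) Almost surely, either $\|x_n\|\to\infty$ or $x_n$ converges to a point of $\mathcal E_a$.*

*(b) If $p\in\mathcal E_a$ and all points near $p$ are attainable, then $P(x_n\to p)>0$.*

The exponent $\frac12+\frac1{2k}$ was found in dimension one by Karatapanis (2021).

## 3. Proof of the results

By known results, $L$ is either unordered or an ordered arc. An unordered limit set, unless it is a point of $\mathcal E\setminus\mathcal E_{lu}$, lies in a repelling hypersurface. We exclude this case using only a first-order approximation of the hypersurface, which is why no gap condition appears. Near an ordered arc, stability is decided by the sign of the function $g$ in (3). When that sign produces no attractor, we construct a bounded submartingale which gains $\gamma_n^2$ at step $n$.

### Background and preliminary results

Put $\tau_n=\sum_{j\le n}\gamma_j$ and $r_n^2=\sum_{j>n}\gamma_j^2$. For a function $V$, write $\dot V=\langle\nabla V,F\rangle$. The letters $C,c$ denote positive constants which may change from line to line.

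A set is *internally chain recurrent* if it is non-empty, compact, connected and invariant, and each of its points is chain recurrent for the restricted flow. Such a set lies in $\Lambda$, and the restricted flow has no proper attractor (Benaïm 1999, proposition 5.3).

**Theorem 3.1** (Benaïm 1999; Benaïm 2000, theorem 3.1). *Almost surely, either $\|x_n\|\to\infty$ or $L$ is internally chain recurrent.*

In the second case $\operatorname{dist}(x_n,L)\to0$, because $L$ is compact and $x_{n+1}-x_n\to0$.

**Theorem 3.2** (Hirsch 1999, theorem 1.6; Jiang 1991). *An internally chain recurrent set is either an ordered arc or unordered, meaning that no two distinct points of it are related by $\le$. If $F$ is real analytic, all ordered arcs are degenerate.*

We also use a standard consequence of the Azuma and Gronwall inequalities (compare Benaïm 2000, inequality (10)). Fix $T,\delta>0$ and a compact set. If $x_n$ belongs to this set, $\tau_l-\tau_n\le T$ and $\bar\gamma=\max_{n<j\le l}\gamma_j$, then

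$$P\Big(\max_{n\le j\le l}\|x_j-\Phi_{\tau_j-\tau_n}(x_n)\|\ge\delta\,\Big|\,\mathcal F_n\Big)\le Ce^{-c/\bar\gamma}. \tag{4}$$

The square root of the left side of (2) is $\Gamma$-Lipschitz in $v$. Hence (2) holds with a single constant for all $\mathcal F_n$-measurable $v$ in a given compact subset of $\{v\gg0\}$.

We enlarge the filtration by symmetric random signs $\varepsilon_n$, independent of each other and of everything else. They will serve to continue martingales when the process leaves a neighbourhood.

Lévy's zero–one law will be used in the following form. If the events $G_n\in\mathcal F_\infty$ increase and $P(G_n|\mathcal F_n)\le1-c$ for infinitely many deterministic $n$, then every $G_n$ is null.

Call a compact set *avoided* if it has a neighbourhood $N$ with $P(x_n\in N\text{ for all large }n)=0$.

**Lemma 3.3.** *Almost surely, either $\|x_n\|\to\infty$ or $L$ is not avoided.*

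**Proof.** The neighbourhood in the definition can be shrunk to a finite union of open balls with rational centres and radii. There are countably many such unions, and $x_n$ eventually stays in every neighbourhood of $L$. □

**Lemma 3.4.** *Let $Z=\sum_{j>n}D_j$ be a sum of martingale differences with deterministic bounds $|D_j|\le d_j$. Suppose that $E(Z^2|\mathcal F_n)\ge v^2>0$ and $\sum d_j^2\le Av^2$. Then each of the events $\{Z\ge c_0v\}$ and $\{Z\le-c_0v\}$ has conditional probability at least $c_0$, where $c_0>0$ depends only on $A$.*

**Proof.** Work conditionally on $\mathcal F_n$. Azuma's inequality gives $EZ^4\le Cv^4$, so Hölder's inequality gives $E|Z|\ge cv$. Since $EZ^+=EZ^-=E|Z|/2$, the Paley–Zygmund inequality applies to $Z^+$ and $Z^-$. □

### Unordered sets

In this subsection $|\cdot|$ is the maximum norm, or the associated matrix norm. Let $\mathcal B$ be a compact forward invariant neighbourhood of $\Lambda$. For $x\in\mathcal B$ put

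$$M_t(x)=D\Phi_t(x),\qquad\mu_t(x)=\min_i(M_t(x)\mathbf 1)_i,\qquad P_t(x)=\operatorname{diag}(M_t(x)\mathbf 1)^{-1}M_t(x).$$

Let $t\ge1$ be an integer. The product defining $M_t(x)$ begins and ends with a factor $M_1(\cdot)$, so the ratio of any two entries of $M_t(x)$ is bounded uniformly in $t$ and $x$. Thus $P_t$ has entries bounded below by a positive constant. So do the stochastic matrices

$$\Pi_t=\operatorname{diag}(M_t\mathbf 1)^{-1}M_1(\Phi_{t-1}(x))\operatorname{diag}(M_{t-1}\mathbf 1),$$

and $P_t=\Pi_t\cdots\Pi_1$. By Doeblin's contraction argument, there is $\theta\in(0,1)$ such that the coordinates of $P_t(x)v$ differ from one another by at most $2\theta^t|v|$. In particular,

$$|P_t(x)v|\le2\theta^t|v|\quad\text{unless }M_t(x)v\gg0\text{ or }M_t(x)v\ll0. \tag{5}$$

For each such $t$ there is $\delta_t>0$ with the following property. If $x',x''$ are within $\delta_t$ of $x\in\mathcal B$ and $v=x'-x''$, then $\operatorname{diag}(M_t(x)\mathbf 1)^{-1}(\Phi_t(x')-\Phi_t(x''))$ is within $\theta^t|v|$ of $P_t(x)v$. When $\Phi_t(x')$ and $\Phi_t(x'')$ are not related by $\ll$, it follows that

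$$|P_t(x)v|\le3\theta^t|v|,\qquad|\Phi_t(x')-\Phi_t(x'')|\le4\theta^t|M_t(x)|\,|v|. \tag{6}$$

Let $K$ be an unordered internally chain recurrent set which is not a single point of $\mathcal E\setminus\mathcal E_{lu}$. The next lemma is essentially in Benaïm (1997, 2000). We include a direct proof.

**Lemma 3.5.** *There is $T>0$ such that $\mu_t(x)\ge3$ for all $x\in K$ and all real $t\ge T$.*

**Proof.** Suppose that $p\in K\cap\mathcal E$ and $\lambda_1(p)\le0$. By the Perron–Frobenius theorem, $|M_t(p)|$ is bounded for $t\ge 0$. By (6), there is $t$ such that $|\Phi_t(x)-p|\le|x-p|/2$ for $x\in K$ near $p$. Then $\{p\}$ is an attractor of $\Phi|K$, so $K=\{p\}$, which was excluded. Hence $K\cap\mathcal E\subset\mathcal E_{lu}$.

Note that $\mu_{t+u}(x)\ge\mu_u(\Phi_t(x))\mu_t(x)$. Suppose that some $x\in K$ has $\mu_t(x)\le1$ for all integers $t\ge1$. Then $|M_t(x)|$ is bounded. As $K$ is unordered and invariant, $F(\Phi_t(x))=M_t(x)F(x)$ is neither $\gg0$ nor $\ll0$. By (5), it decays exponentially, so $\Phi_t(x)$ converges to some $p\in K\cap\mathcal E_{lu}$. For some integer $u$ we have $\mu_u>2$ near $p$. This makes $\mu_t(x)$ unbounded, a contradiction.

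By compactness there are $\rho>1$ and $t_0$ such that each $x\in K$ has $\mu_t(x)\ge\rho$ for some $t\in[1,t_0]$. Concatenating these times gives $\inf_K\mu_t\to\infty$. □

**Proposition 3.6.** *The set $K$ is avoided.*

The proof combines the invariant hypersurfaces of Hirsch (1988), the comparison with the flow over fixed time windows used by Benaïm and Faure (2012), and a series representation of the kind used by Brandière and Duflo (1996).

**Proof.** *Step 1: a signed distance.* Let

$$W=\{x:\Phi_t(x)\gg z\text{ for some }t\ge0,\ z\in K\},\qquad\eta(x)=\sup\{r:x-r\mathbf 1\in W\}.$$

The set $W$ is open, increasing and disjoint from $K$, and $x\in W$ if and only if $\Phi_t(x)\in W$. The function $\eta$ is finite and non-decreasing, and $\eta(x+r\mathbf 1)=\eta(x)+r$. It is therefore 1-Lipschitz. The set $S=\{\eta=0\}=\overline W\setminus W$ contains $K$, is forward invariant, and has no two points related by $\ll$.

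Put $\bar x=x-\eta(x)\mathbf 1\in S$. For $x$ near $K$ and $t\in[T,T+1]$, lemma 3.5 shows that $\Phi_t(x)-\Phi_t(\bar x)$ equals $\eta(x)$ times a vector with coordinates in $[2,C]$. Hence

$$\eta(\Phi_t(x))=\rho\,\eta(x)\quad\text{for some }\rho\in[2,C]. \tag{7}$$

Let $\epsilon\in(0,1)$, to be fixed later. Choose an integer $t_\epsilon$ with $6\theta^{t_\epsilon}\le\epsilon$, and let $\ell(x)$ be the first row of $P_{t_\epsilon}(x)$. For $x$ close enough to $K$ and every $v$,

$$|\eta(x+v)-\eta(x)-\ell(x)v|\le\epsilon|v|+C_\epsilon|v|^2. \tag{8}$$

Indeed, for $|v|\le\delta_{t_\epsilon}/4$ we apply (6) to $\overline{x+v}$ and $\bar x$. Their difference is $v-(\eta(x+v)-\eta(x))\mathbf 1$, which has norm at most $2|v|$, and $\ell(x)\mathbf 1=1$. For larger $v$ it suffices that the left side of (8) is at most $2|v|$.

Take a neighbourhood $N\subset\mathcal N\cap\mathcal B$ of $K$ such that (7) holds on $N$ and (8) holds on $\Phi_t(N)$ for $0\le t\le T+1$. Below, constants without the subscript $\epsilon$ do not depend on $\epsilon$.

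*Step 2: a scalar recursion.* Let $n_0=0$, and let $n_{k+1}$ be the first index with $t_k:=\tau_{n_{k+1}}-\tau_{n_k}\ge T$. We consider only large $k$, so that $t_k\le T+1$. Sums over $j$ run over the block $n_k<j\le n_{k+1}$. Put $\sigma_k^2=\sum_j\gamma_j^2$, so that $0<\sigma_k\to0$, and $u_j=\tau_{n_{k+1}}-\tau_j$.

If $x_{j-1}\in N$, Taylor's formula gives

$$\Phi_{u_j}(x_j)-\Phi_{u_j+\gamma_j}(x_{j-1})=\gamma_jM_{u_j}(x_{j-1})U_j+O(\gamma_j^2).$$

If the process stays in $N$ during the block, summation yields

$$x_{n_{k+1}}=\Phi_{t_k}(x_{n_k})+D_k+O(\sigma_k^2),\qquad D_k=\sum_j\gamma_jM_{u_j}(x_{j-1})U_j1_{\{x_{j-1}\in N\}}.$$

Here $E(|D_k|^2|\mathcal F_{n_k})\le C\sigma_k^2$.

Set $\xi_j=\ell(\Phi_{t_k}(x_{n_k}))M_{u_j}(x_{j-1})U_j$ if $x_{n_k},x_{j-1}\in N$, and $\xi_j=\varepsilon_j$ otherwise. The row vectors multiplying $U_j$ lie in a compact subset of $\{v\gg0\}$ independent of $\epsilon$. So the $\xi_j$ are martingale differences, bounded by $C$, with conditional variances at least $c$.

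Let $X_k=\sum_j\gamma_j\xi_j$ and $\eta_k=\eta(x_{n_k})$. Let $\rho_k$ be the factor in (7) for $(x,t)=(x_{n_k},t_k)$, with $\rho_k=2$ if $x_{n_k}\notin N$ or $\eta_k=0$. By (7) and (8), if the process stays in $N$ during the block, then

$$|\eta_{k+1}-\rho_k\eta_k-X_k|\le R_k:=\epsilon|D_k|+C_\epsilon(|D_k|^2+\sigma_k^2). \tag{9}$$

For large $k$ we have $E(R_k|\mathcal F_{n_k})\le C\epsilon\sigma_k$.

*Step 3: escape.* There are infinitely many $k$ with $\sigma_k=\max_{i\ge k}\sigma_i$. Take a large one, and let $G_n=\{x_j\in N\text{ for all }j\ge n\}$. On $G_{n_k}$ the sequence $\eta_i$ is bounded, so iterating (9) gives

$$|\eta_k+Z|\le R,\qquad\text{where}\quad Z=\sum_{i\ge k}\frac{X_i}{\rho_k\cdots\rho_i},\quad R=\sum_{i\ge k}2^{k-i-1}R_i.$$

Each $\rho_i$ is $\mathcal F_{n_i}$-measurable and lies in $[2,C]$. Hence lemma 3.4 applies to $Z$ with $v=c\sigma_k$. Choosing the sign according to that of $\eta_k$, we obtain $P(|\eta_k+Z|\ge c_1\sigma_k|\mathcal F_{n_k})\ge c_1$, with $c_1>0$ independent of $\epsilon$. Also $E(R|\mathcal F_{n_k})\le C\epsilon\sigma_k$. Therefore

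$$P(G_{n_k}|\mathcal F_{n_k})\le1-c_1+C\epsilon/c_1.$$

Fix $\epsilon\le c_1^2/(2C)$ and apply the zero–one law. □

### The flow near an ordered arc

Let $J$ be an ordered arc on which $\lambda_1=0$. This equality is automatic for a non-degenerate arc, whose tangent vectors are positive null vectors of $DF$. Write $s=s(x)=\langle\mathbf 1,x\rangle$ and $s(J)=[s_-,s_+]$.

**Lemma 3.7.** *On an open interval containing $s(J)$, equations (3) have a $C^2$ solution $(\varphi,g)$, analytic if $F$ is, such that $\varphi'\gg0$, $\varphi(s(J))=J$, and $g=g'=0$ on $s(J)$. All equilibria near $J$ lie on the curve $\varphi$.*

*Put $y=x-\varphi(s(x))$. There are a positive continuous function $q(s)$, a $C^2$ function $h$ with $\nabla h\gg0$ on $J$, and a positive definite quadratic form $Q$ in $y$, with coefficients smooth in $s$, such that near $J$*

$$|h-s|\le C\|y\|,\qquad|\dot h-q(s)g(s)|\le C(\|y\|^2+g(s)^2),\qquad\dot Q\le-\|y\|^2+Cg(s)^2. \tag{10}$$

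**Proof.** We first carry out a Lyapunov–Schmidt reduction. For $p\in J$, zero is a simple eigenvalue of $DF(p)$ with positive left and right eigenvectors, and all other eigenvalues have negative real parts. Hence the map $(x,\lambda)\mapsto(F(x)-\lambda\mathbf 1,s(x))$ has an invertible derivative on $J\times\{0\}$. It is injective on this compact set, so it is a diffeomorphism on a neighbourhood. Define $(\varphi(s),g(s))$ as the preimage of $(0,s)$.

With $A(s)=DF(\varphi(s))$ we have $A\varphi'=g'\mathbf 1$. On $s(J)$, multiplication by the left null vector gives $g'=0$, and then $\varphi'\gg0$. This proves the first part.

The vector $y$ belongs to $\mathbf 1^\perp$. On this space define $B(s)y=A(s)y-\langle\mathbf 1,A(s)y\rangle\varphi'(s)$. Expanding $F$ at $\varphi(s)$ gives

$$\dot s=mg+\langle\mathbf 1,Ay\rangle+O(\|y\|^2),\qquad\dot y=g\,(\mathbf 1-m\varphi')+By+O(\|y\|^2).$$

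For $s\in s(J)$, $B(s)$ is the map induced by $A(s)$ on $\mathbb R^m/\mathbb R\varphi'(s)$, so its eigenvalues have negative real parts. Solve the Lyapunov equation and approximate the solution by a smooth function of $s$. This gives positive definite matrices $\Sigma(s)$ with $\Sigma B+B^{\mathsf T}\Sigma\le-2\,\mathrm{Id}$ near $s(J)$. Then $Q=\langle\Sigma(s)y,y\rangle$ satisfies $\dot Q\le-2\|y\|^2+C\|y\||g|+C\|y\|^3$, which implies the last estimate in (10).

Define a linear form $w(s)$ on $\mathbf 1^\perp$ by $w(s)B(s)y=-\langle\mathbf 1,A(s)y\rangle$. It is $C^1$ in $s$. In linear coordinates on $\mathbf 1^\perp$, set

$$h=s+\sum_i\int_s^{s+y_i}w_i(t)\,dt.$$

This function is $C^2$, with $\partial_sh=1+O(\|y\|)$ and $\partial_yh=w(s)+O(\|y\|)$. The choice of $w$ cancels the terms $\langle\mathbf 1,Ay\rangle$ and $wBy$ in $\dot h$, and so

$$\dot h=q(s)g(s)+O(\|y\|^2+\|y\||g|),\qquad q(s)=\langle\nabla h(\varphi(s)),\mathbf 1\rangle.$$

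For $s\in s(J)$, the form $v\mapsto\langle\nabla h(\varphi(s)),A(s)v\rangle$ vanishes on $\mathbf 1^\perp$ and at $\varphi'(s)$. Thus $\nabla h(\varphi(s))$ is a left null vector of $A(s)$. Its product with $\varphi'(s)$ is 1, so it is $\gg0$, and $q>0$ near $s(J)$. □

Call $g$ *outward* if there is $s_0\in\mathbb R$ such that $(s-s_0)g(s)\ge0$ for all $s$ in a neighbourhood of $s(J)$. This includes the cases $g\ge0$ and $g\le0$.

**Lemma 3.8.** *(a) If $g$ is not outward, every neighbourhood of $J$ contains an attractor.*

*(b) If $g>0$ just to the left of $s_-$ and $g<0$ just to the right of $s_+$, then $J$ is an attractor.*

**Proof.** (a) Let $N$ be a small neighbourhood of $J$. By (10), we can choose $\delta>0$ and then a bounded open interval $I\supset s(J)$ such that $\{s\in I,Q\le\delta\}\subset N$ and $\dot Q<0$ on $\{s\in I,Q=\delta\}$.

There are $s_1<s_2$ in $I$ with $g(s_1)>0>g(s_2)$. Otherwise $g$ would be outward, with $s_0=\inf\{s\in I:g(s)>0\}$, or $s_0=\sup I$ if this set is empty. Since $F(\varphi(s_1))\gg0\gg F(\varphi(s_2))$, the orbit of $\varphi(s_1)$ increases strictly and that of $\varphi(s_2)$ decreases strictly. Hence the non-empty compact set

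$$D=\{x:\varphi(s_1)\le x\le\varphi(s_2),\ Q(x)\le\delta\}\subset N$$

is mapped into its interior by $\Phi_t$ for $t>0$. So $\mathcal A=\bigcap_{t\ge0}\Phi_t(D)$ is an attractor.

(b) Take $s_1<s_-$ and $s_2>s_+$ so close to $s(J)$ that $D\cap\mathcal E=J$. The monotone orbits of $\varphi(s_1)$ and $\varphi(s_2)$ converge to points of $J$, whence $s(\mathcal A)\subset s(J)$. On $\mathcal A$ we therefore have $g=0$ and $\dot Q\le-cQ$. Invariance forces $Q=0$ there, so $\mathcal A=J$. □

**Proposition 3.9.** *If $g$ is outward and $\sum\gamma_n^2=\infty$, then $J$ is avoided.*

**Proof.** For $\kappa\ge1$ let $\vartheta(t)=\kappa\tanh(\kappa(t-s_0))$. This function is bounded by $\kappa$, is $\kappa^2$-Lipschitz, and satisfies $\vartheta(s)g(s)\ge0$. By (10), and since $2\kappa^2\|y\||g|\le\kappa\|y\|^2+\kappa^3g^2$,

$$\vartheta(h)\dot h\ge q\,|\vartheta(s)g|-C_1\kappa\|y\|^2-C_1\kappa^3g^2,$$

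with $C_1$ independent of $\kappa$. Define

$$V=\Psi\cdot(1-C_1\kappa Q),\qquad\Psi=\cosh(\kappa(h-s_0)).$$

Where $C_1\kappa Q\le\frac12$, the last estimate in (10) gives

$$\dot V/\Psi=(1-C_1\kappa Q)\vartheta(h)\dot h-C_1\kappa\dot Q\ge|g|\left(\tfrac12q\,|\vartheta(s)|-C\kappa^3|g|\right).$$

For fixed $\kappa$, the ratio $g(s)/\vartheta(s)$ tends to zero as $s\ne s_0$ approaches $s(J)$. Away from $s_0$ this holds because $g\to0$. If $s_0\in s(J)$, we also use $g(s_0)=g'(s_0)=0$. Hence, for each $\kappa$, we have $\dot V\ge0$ on a neighbourhood of $J$.

At $z\in J$ both $Q$ and $\nabla Q$ vanish. Therefore

$$D^2V(z)(v,v)\ge\Psi(z)\left(\kappa^2\langle\nabla h(z),v\rangle^2-C_2\kappa\|v\|^2\right),$$

with $C_2$ independent of $\kappa$. Let $b$ be a constant in (2) for the compact set $\nabla h(J)$, and fix $\kappa$ with $\kappa^2b-C_2\kappa\Gamma^2\ge4$.

Apply Taylor's formula to $V(x_{n+1})$, and compare the Hessian with its value at a point of $J$ nearest to $x_n$. Since $D^2V$ is continuous and $F=0$ on $J$, there is a neighbourhood $N\subset\mathcal N$ of $J$ such that, for large $n$,

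$$E(V(x_{n+1})-V(x_n)|\mathcal F_n)\ge\gamma_{n+1}^2\quad\text{on }\{x_n\in N\}.$$

Let $\nu$ be the first $j\ge n$ with $x_j\notin N$. As $V$ is bounded near $\overline N$, optional stopping gives $E\sum_{n\le j<\nu}\gamma_{j+1}^2<\infty$. Thus $\nu<\infty$ almost surely. □

For square summable steps we need a scalar function whose drift has the right sign with no error term.

**Lemma 3.10.** *Suppose that $J=\{0\}$ and $sg(s)\ge0$ near $0$. Near the origin there is a function $H$ with Lipschitz gradient such that $H(0)=0$, $\nabla H(0)\gg0$ and $H\dot H\ge0$.*

**Proof.** Write $x=t\varphi'(0)+x'$, where $t=\langle\nabla h(0),x\rangle$ and $x'$ belongs to the stable subspace of $DF(0)$. The local strong stable manifold is a $C^2$ graph $t=\psi(x')$, with $\psi(0)=0$ and $D\psi(0)=0$. Put $\zeta=t-\psi(x')$.

The function $h-\zeta$ is $C^2$ and vanishes with its gradient at $0$. Moreover $\dot\zeta=0$ on $\{\zeta=0\}$, and $\partial_t\dot\zeta=\langle\nabla\zeta,DF(x)\varphi'(0)\rangle=O(\|x\|)$. Hence $\dot\zeta=O(|\zeta|\,\|x\|)$.

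Let $R=\sqrt Q$ and $u=\zeta/R\in[-\infty,\infty]$ for $x\ne0$. We have $|\zeta-s|\le C(R+\|x\|^2)$, and $\|x\|$ is comparable to $|\zeta|+R$. So we can fix $\alpha\ge1$ such that, near $0$, $s$ has the sign of $\zeta$ whenever $|u|\ge\alpha$.

Take a smooth even function $\Theta$ equal to 0 on $[0,\alpha]$ and to 1 on $[2\alpha,\infty]$. Take a smooth odd function $\chi$ which is concave on $[0,\infty)$ and equal to 1 on $[\alpha,\infty]$. For a large constant $\kappa$, set $H(0)=0$ and

$$H=\zeta+\Theta(u)(h-\zeta)-\kappa Q\chi(u).$$

*Regularity and sign.* Where $|u|\ge2\alpha$, we have $H=h-\kappa Q\operatorname{sign}\zeta$. Where $|u|\le2\alpha$, $R$ is comparable to $\|x\|$. In that region, for $j\le2$, the derivatives of order $j$ of $u$ are $O(R^{-j})$, and those of $h-\zeta$ and $Q$ are $O(R^{2-j})$. Thus $H$ is $C^2$ off the origin with bounded Hessian, and $\nabla(H-\zeta)=O(\|x\|)$. So $\nabla H$ is Lipschitz and $\nabla H(0)=\nabla h(0)$. In both regions $H-\zeta=O(|\zeta|\,\|x\|)$, so $H$ has the sign of $\zeta$ near $0$.

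It remains to prove that $\dot H\ge0$ when $\zeta\ge0$. The case $\zeta\le0$ is symmetric.

*The region $u\ge2\alpha$.* Here $g(s)\ge0$, and (10) gives

$$\dot H\ge qg-C(1+\kappa)g^2+(\kappa-C)\|y\|^2.$$

This is non-negative for $\kappa\ge C$ and $x$ small.

*The region $0\le u\le2\alpha$.* Here $g^2=O(R^4)$, so $-CR\le\dot R\le-cR$. Also $\dot\zeta=O(\zeta R)$ and $\dot u=O(1)$. The derivative of $\Theta(u)(h-\zeta)$ along the flow is $O(R^2)$ and vanishes for $u<\alpha$, so it is $O(\zeta R)$. Concavity gives $2\chi-u\chi'\ge\chi\ge u/(2\alpha)$. Hence, for small $x$, the derivative of $Q\chi(u)$ along the flow is

$$R\dot R\,(2\chi-u\chi')+R\chi'\dot\zeta\le-c\,\zeta R.$$

Altogether $\dot H\ge(c\kappa-C)\zeta R$, with $c$ and $C$ independent of $\kappa$. This is non-negative for large $\kappa$. □

Let $H$ be any function with Lipschitz gradient near an equilibrium $p$, with $\nabla H(p)\gg0$, and let $N$ be a small open ball about $p$. Put $H_j=H(x_j)$. For large $j$, on $\{x_j\in N\}$,

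$$H_{j+1}=H_j+\gamma_{j+1}\dot H(x_j)+\gamma_{j+1}\xi_{j+1}+O(\gamma_{j+1}^2),\qquad\xi_{j+1}=\langle\nabla H(x_j),U_{j+1}\rangle. \tag{11}$$

Set $\xi_{j+1}=\varepsilon_{j+1}$ when $x_j\notin N$. The $\xi_j$ are then bounded martingale differences with conditional variances at least some $b>0$. In the rest of this section,

$$Z_n=\sum_{j\le n}\gamma_j\xi_j,\qquad G_n=\{x_j\in N\text{ for all }j\ge n,\text{ and }x_j\to p\}.$$

**Proposition 3.11.** *If $J=\{p\}$ and $(s-s(p))g(s)\ge0$ near $s(p)$, then $P(x_n\to p)=0$.*

**Proof.** By proposition 3.9 we may assume that $\sum\gamma_n^2<\infty$. Translate $p$ to $0$ and take $H$ from lemma 3.10. This reduces the problem to the scalar situation of Tarrès (2000), for which we give the short argument.

Let $n$ be large and $\epsilon=\sqrt b/2$. Let $\nu$ be the first $j\ge n$ with $x_j\notin N$ or $|H_j|\ge\epsilon r_n$. For $n\le j<\nu$, equation (11), together with $H\dot H\ge0$ and $\gamma_{j+1}\le r_n$, gives

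$$|H_{j+1}|\le Cr_n,\qquad E(H_{j+1}^2|\mathcal F_j)\ge H_j^2+\tfrac b2\gamma_{j+1}^2.$$

By optional stopping,

$$\tfrac b2r_n^2\,P(\nu=\infty|\mathcal F_n)\le\tfrac b4r_n^2+C^2r_n^2\,P(\nu<\infty|\mathcal F_n).$$

Hence $P(\nu<\infty|\mathcal F_n)\ge c$.

If $x_\nu\notin N$, then $G_n$ fails. Otherwise suppose, say, that $H_\nu\ge\epsilon r_n$. The one-sided Kolmogorov maximal inequality gives

$$P\Big(\inf_{j\ge\nu}(Z_j-Z_\nu)>-\epsilon r_n/2\,\Big|\,\mathcal F_\nu\Big)\ge\frac{\epsilon^2}{\epsilon^2+C}.$$

On this event, induction using (11) shows that $H_j\ge\epsilon r_n/2-Cr_n^2>0$ as long as the process remains in $N$. Again $G_n$ fails. Thus $P(G_n|\mathcal F_n)\le1-c$, and the zero–one law applies. □

### Proof of theorem 2.1

We work on the event that $\|x_n\|$ does not tend to infinity. By theorems 3.1 and 3.2, lemma 3.3 and proposition 3.6, $L$ is almost surely an ordered arc in $\mathcal E\setminus\mathcal E_{lu}$, degenerate if $F$ is analytic. If $L$ is a point with $\lambda_1<0$, then (i) and (ii) are clear. Otherwise lemma 3.7 applies with $J=L$.

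If $\sum\gamma_n^2=\infty$, lemma 3.3 and proposition 3.9 show that $g$ is almost surely not outward. Lemma 3.8(a) then gives (ii).

Let $p\in L$. Suppose that $g(s)\le0$ for a sequence of values $s>s(p)$ tending to $s(p)$. The corresponding order intervals $\{p\le x\le\varphi(s)\}$ are forward invariant, so $p$ is stable from above. The analogous statement holds from below. Thus (i) can fail at $p$ only if $(s-s(p))g(s)>0$ for all $s\ne s(p)$ near $s(p)$. In that case $p$ is isolated in $\mathcal E$ and $L=\{p\}$. There are at most countably many such equilibria, and proposition 3.11 excludes each of them. □

### Proof of corollary 2.2

Again we may assume that $\lambda_1=0$ on $J=L$ and that $g$ is not outward. The zeros of $g$ parametrize the equilibria near $J$. Under either assumption on $F$, it follows that just beyond each endpoint of $s(J)$ the function $g$ either vanishes identically or has a constant strict sign. The only such pattern which is not outward is that of lemma 3.8(b). Hence $L$ is an attractor. It is a point if $\mathcal E$ is finite or $F$ is analytic. □

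### Proof of theorem 2.4

We begin with an elementary barrier estimate.

**Lemma 3.12.** *Let $f\ge0$, $0<d_{j+1}\le d_j$ and $|z_j-H_j|\le d_j$. Suppose that*

$$z_{j+1}\le z_j+\gamma_{j+1}f(H_j),\qquad\gamma_{j+1}f(H_j)\le|H_j|/3,\qquad\gamma_{j+1}\sup_{[-5d_j,0]}f\le d_j-d_{j+1}.$$

*If $z_j\le-2d_j$, then $z_{j+1}\le-2d_{j+1}$.*

**Proof.** If $z_j\ge-4d_j$, then $H_j\in[-5d_j,0]$, and $z_{j+1}\le-d_j-d_{j+1}$. Otherwise $|H_j|\le\frac54|z_j|$, and $z_{j+1}\le z_j/2<-2d_j$. □

Let $\lambda_1(p)=0$, and translate $p$ to $0$. By theorem 3.2, $g$ is not identically zero, so $g(s)\sim\beta s^k$ with $\beta\ne0$ and $k\ge2$. Thus every point of $\mathcal E\setminus\mathcal E_{lu}$ is an isolated equilibrium. In view of theorem 2.1, it suffices to examine these points one at a time.

If $k$ is odd, then $p$ is asymptotically stable when $\beta<0$ (lemma 3.8), and is almost surely not the limit when $\beta>0$ (proposition 3.11).

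For any asymptotically stable $p$, sum (4) over consecutive time windows, using hypothesis 1.2(b). This shows that a process close enough to $p$ at a late time stays in a prescribed neighbourhood of $p$ with conditional probability at least $\frac12$, as in Benaïm (1999, theorem 7.3). Together with theorem 2.1, this proves (b) for such points.

Now let $k$ be even. After the change $x\mapsto-x$ if necessary, $\beta>0$. If $a\le\frac12$, proposition 3.9 excludes $p$. So assume that $a>\frac12$, in which case $r_n$ is of order $n^{1/2-a}$.

Put $h_\pm=h\pm\kappa Q$. For large $\kappa$, on a neighbourhood of $0$ depending on $\kappa$, (10) gives

$$\dot h_-\ge\tfrac12qg+\tfrac\kappa2\|y\|^2,\qquad\dot h_+\le2qg-\tfrac\kappa2\|y\|^2,\qquad|h_\pm-s|\le C\|y\|,$$

with $C$ independent of $\kappa$. Moreover $h_-^k\le C(s^k+\|y\|^2)$ and $s^k\le C(h_+^k+\|y\|^2)$. Hence we can fix $\kappa$ and a small open ball $N$ on which

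$$\dot h_-\ge c\,h_-^k,\qquad\dot h_+\le C\,h_+^k. \tag{12}$$

*The case $a\le\frac12+\frac1{2k}$.* This inequality is equivalent to $(1-a)/(k-1)\ge a-\frac12$. Use (11) with $H=h_-$. Let $l$ be large and $n=2l$, and put

$$E_j=\{x_l,\dots,x_j\in N\},\qquad v_j=E(\min(H_j,0)^21_{E_j}|\mathcal F_l).$$

By (11), (12) and Jensen's inequality,

$$v_{j+1}\le v_j-c\gamma_{j+1}v_j^{(k+1)/2}+C_3\gamma_{j+1}^2.$$

The sequence $w_j=v_j+C_3\sum_{j<i\le n}\gamma_i^2$, $l\le j\le n$, is therefore non-increasing, and $w_n=v_n$. If $v_n>2C_3r_l^2$, then $v_j\ge w_j/2$ throughout. In that case $w_{j+1}\le w_j-c\gamma_{j+1}w_j^{(k+1)/2}$, and convexity gives $w_{j+1}^{-(k-1)/2}\ge w_j^{-(k-1)/2}+c\gamma_{j+1}$. In either case,

$$v_n\le C\left(r_l^2+(\tau_n-\tau_l)^{-2/(k-1)}\right)\le\tfrac12A^2r_n^2$$

for a constant $A>0$. Thus $P(E_n\cap\{H_n<-Ar_n\}|\mathcal F_l)\le\frac12$.

Fix an integer $d$. Since $\sup_{j>n}\gamma_j=o(r_n)$, for large $n$ the indices $j>n$ can be split into $d$ consecutive intervals, on each of which $\sum\gamma_j^2\ge r_n^2/(2d)$. Applying lemma 3.4 on each interval gives

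$$P(Z_\infty-Z_n\ge c\sqrt d\,r_n|\mathcal F_n)\ge c^d,$$

with $c$ independent of $d$. Choose $d$ so that $c\sqrt d\ge2A$.

On $G_l$, summing (11) gives $0\ge H_n+Z_\infty-Z_n-Cr_n^2$. For large $l$ this is incompatible with having both $H_n\ge-Ar_n$ and $Z_\infty-Z_n\ge2Ar_n$. Hence $P(G_l|\mathcal F_l)\le1-c^d/2$, and so $P(x_n\to p)=0$. This completes the proof of (a).

*The case $a>\frac12+\frac1{2k}$.* Choose $\lambda$ with $(1-a)/(k-1)<\lambda<a-\frac12$, and put $d_j=j^{-\lambda}$. Then $\gamma_{j+1}d_j^k=o(d_j-d_{j+1})$. Define

$$\Delta_j^\pm=\sum_{i\ge j}\left(h_\pm(x_{i+1})-h_\pm(x_i)-\gamma_{i+1}\dot h_\pm(x_i)\right)1_{\{x_i\in N\}}.$$

By (11) and Azuma's inequality, $P(|\Delta_j^\pm|>d_j|\mathcal F_n)\le2\exp(-cj^{2a-1-2\lambda})$ for $j\ge n$ and $n$ large. So for large $n$, with conditional probability at least $\frac12$, we have $|\Delta_j^\pm|\le d_j$ for both signs and all $j\ge n$.

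Let $N'$ be a slightly larger closed ball on which $h_\pm$ are defined. For small $\delta$, the set

$$O=\{x\in N':h_-(x)>-\delta,\ h_+(x)<0\}$$

lies in $N$, because $|h|<\delta$ and $\kappa Q<\delta$ on it. It is open, and it contains $\varphi(s)$ for small $s<0$.

Suppose that $x_n$ lies in a fixed closed ball in $O$, that $n$ is large, and that the bounds on $\Delta_j^\pm$ hold. We claim that the process stays in $O$. If $x_n,\dots,x_j\in O$, then $x_{j+1}\in N'$, and (12) gives $h_-(x_{j+1})\ge h_-(x_n)-2d_n>-\delta$. Next apply lemma 3.12 at the indices $i=n,\dots,j$, with $f(t)=Ct^k$, $H_i=h_+(x_i)$ and $z_i=H_i+\Delta_i^+$. It gives $h_+(x_{j+1})\le-d_{j+1}<0$, which proves the claim.

By attainability, the process stays in $O$ from some time on with positive probability. By theorem 2.1 it then converges to $p$, the only equilibrium in $\overline N$. This proves (b). □

## 4. Special systems

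This section proves proposition 2.3. It is enough to construct scalar examples with $U_n=\varepsilon_n$ and a smooth dissipative field $f$, with $f$ and $f'$ bounded. Indeed, let $\hat x$ be the mean of the coordinates of $x$, and take $\kappa>\sup|f'|$. The field

$$F(x)=f(\hat x)\mathbf 1+\kappa(\hat x\mathbf 1-x)$$

satisfies hypothesis 1.1, and all its equilibria lie on the diagonal. With the noise $\varepsilon_n\mathbf 1$, which satisfies hypothesis 1.3, a process started on the diagonal reproduces the scalar one.

### Square summable steps

Let $\sum\gamma_n^2<\infty$ and $\Delta_j=\sum_{i>j}\gamma_i\varepsilon_i$. Then $\Delta_j\to0$ almost surely. By Egorov's theorem there is a strictly decreasing sequence $d_j\to0$ such that the event $\{|\Delta_j|\le d_j\text{ for all }j\ge0\}$ has positive probability.

Choose $f$ vanishing at $0$ and $1$, positive on $(-\infty,1)\setminus\{0\}$ and negative on $(1,\infty)$, with

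$$3\sup_n\gamma_n\cdot\sup|f'|\le1,\qquad\gamma_{j+1}\sup_{[-5d_j,0]}f\le d_j-d_{j+1}\quad\text{for all }j.$$

Each compact subset of $(-\infty,0)$ meets only finitely many of the intervals $[-5d_j,0]$. So a sum of bump functions with small enough coefficients has these properties.

Start at $x_0=-3d_0$. The sequence $z_j=x_j+\Delta_j$ satisfies $z_{j+1}=z_j+\gamma_{j+1}f(x_j)$. On the above event, lemma 3.12 gives $z_j\le-2d_j$ and $x_j<0$ for all $j$. Hence $z_j$ is non-decreasing, and $x_j$ converges to a non-positive limit. Since $\sum\gamma_j=\infty$, this limit is a zero of $f$, so it is $0$. The point $0$ is unstable, and no small neighbourhood of it contains an attractor. This proves (a).

### Accumulating attractors

For $k\ge0$ put

$$p_k=-2^{-k},\qquad N_k=4^k,\qquad\alpha_k=\frac{p_{k+1}-p_k}{2N_k},\qquad\epsilon_k=\frac{\alpha_k}{10N_k}.$$

We take $f$ flat at $0$ and at every $p_k$. It is positive on $(-\infty,p_0)$, on $(0,1)$ and on each $(p_k+\alpha_k/2,p_{k+1})$. It is negative on $(1,\infty)$ and on each $(p_k,p_k+\alpha_k/2)$. Thus each $p_k$ is an attractor, while $0$ is unstable.

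The size of $f$ is fixed from left to right. Once $f$ is known on $(-\infty,p_k]$, choose an integer $T_k\ge1$ with $\Phi_{T_k}(p_k-2\alpha_k)\ge p_k-\epsilon_k$. Then make the $C^k$ norm of $f$ on $[p_k,p_{k+1}]$ at most $\epsilon_{k+1}/T_k$. The resulting function is smooth. For $k\ge1$ we have $|f|\le\epsilon_k$ on $[p_{k-1},p_{k+1}]$, and

$$|\Phi_{T_k}(x)-\max(x,p_k)|\le\epsilon_k\quad\text{for }x\in[p_k-2\alpha_k,p_{k+1}]. \tag{13}$$

The steps come in stages. Stage $k$ begins with $N_k$ rounds, each made of one step of size $\alpha_k$ followed by $T_k/\beta_k$ steps of size $\beta_k$. It ends with $\beta_k^{-2}$ further steps of size $\beta_k$. Here $1/\beta_k$ is a large integer. Each stage contributes at least 1 to $\sum\gamma_n^2$.

Suppose that stage $k$ starts within $\epsilon_k$ of $p_k$. Let $S_0=0$ and $S_i=\max(S_{i-1}+\varepsilon^{(i)},0)$, where $\varepsilon^{(i)}$ is the sign drawn at the $i$th large step. Assume that in each round the small steps follow the flow to within $\epsilon_k$. By (13) and induction, the position after $i$ rounds is within $(3i+1)\epsilon_k\le0.4\alpha_k$ of $p_k+\alpha_kS_i$.

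The variable $S_{N_k}$ has the law of the maximum of a simple random walk of length $N_k$, so $P(S_{N_k}=0)\le C2^{-k}$. If $S_{N_k}\ge1$, the rounds end in $[p_k+0.6\alpha_k,p_{k+1}]$, a compact subset of the basin of $p_{k+1}$. The final part of the stage has duration $1/\beta_k$. Applying (4) on $O(1/\beta_k)$ windows shows that, with probability tending to one as $\beta_k\to0$, this part stays in $[p_k,0]$ and ends within $\epsilon_{k+1}$ of $p_{k+1}$. By (4), the probability of the assumption made on the rounds also tends to one.

Choose $\beta_k$ so small that these two failure probabilities total at most $2^{-k}$, and that the number of small steps in the stage, multiplied by $e^{-1/(k\beta_k)}$, is at most $2^{-k}$. Since also $\sum_kN_ke^{-c/\alpha_k}<\infty$ for every $c>0$, hypothesis 1.2(b) holds.

Finally, run the stages $k\ge k_0$ from $x_0=p_{k_0}$. With probability at least $1-C2^{-k_0}$, the process stays in $[p_{k-1},0]$ during stage $k$ for every $k\ge k_0$, and so converges to $0$. Taking $k_0$ large proves (b). □
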